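# A Short Proof for the Complexity of Model-Checking Asynchronous HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (AHLTL) compares traces along a trajectory, which selects in each step the traces that advance. The main theorem of Regaud and Zimmermann states that model-checking AHLTL is equivalent to truth in second-order arithmetic, whether the trajectory is quantified existentially or universally.

We give a short, self-contained proof, with polynomial-time reductions and one fixed four-vertex system in the lower bound. We use their semantics, in which trajectories need not be fair. The same tools reprove their results on satisfiability and finite-state satisfiability. Combined with a theorem of Finkel, they also show that satisfiability is $\Sigma^1_2$-complete for universally quantified trajectories.

## 1 Introduction

Many security requirements are conditions on several executions of a system at once. HyperLTL [4] expresses them by placing trace quantifiers in front of an LTL formula. Its model-checking problem is decidable [4], while its satisfiability problem is $\Sigma^1_1$-complete [6].

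HyperLTL reads all traces in lockstep, and several logics relax this:

- AHLTL [1] quantifies over a schedule for the traces, called a trajectory.
- HyperLTL with stuttering or contexts [2] lets the formula skip positions or suspend traces.
- $H_\mu$ [7] combines fixed points with modalities that advance single traces.

After treating stuttering and contexts [10], Regaud and Zimmermann turned to AHLTL. Their main theorem [11, Theorem 4] equates its model-checking problem with truth in second-order arithmetic. Most of their lower bound is spent on multiplying numbers with trajectories. Each product takes four auxiliary traces, formulas forcing these to be periodic, the least solution of a Diophantine equation, and four cases. The construction adapts one from [10].

**Our Contribution.** We prove that theorem without any of this machinery. There are three simplifications.

- Trajectories need not multiply. With set quantifiers, all of arithmetic can be written using the atoms $x\in Z$ and $x+y\in Z$.
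- Each such atom is evaluated on one uniquely determined trajectory. Its value is stored in the first letter of a fresh trace, where every trajectory can read it.
- For the upper bound, a trajectory is just a tuple of pointer functions, so the usual translation of LTL into first-order logic applies.

Several ingredients are borrowed. From [11] we keep the encoding of sets by traces, the selection of trajectories by guards, addition by delaying a trace, and the final dualization. Observing a trajectory through an alternating proposition is due to Bozzelli, Peron, and Sánchez [3]. Defining multiplication from divisibility goes back to Tarski and J. Robinson (see [12]), and the strength of addition with set variables is well known [8, 14]. We prove the little we need of this. Naming truth values by fresh variables follows Tseitin [15].

Section 3 contains the whole proof of the main theorem. Sections 4 and 5 add the other results in Table 1. Only the lower bounds of Section 4 rely on published hardness results.

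| Logic | Model-checking (Thm. 1) | Satisfiability (Thm. 2) | Finite-state satisfiability (Thm. 3) |
|---|---|---|---|
| E-AHLTL | T2A | $\Sigma^1_1$-complete | T2A |
| A-AHLTL | T2A | $\Sigma^1_2$-complete | T2A |

*Table 1. "T2A" means equivalent to truth in second-order arithmetic. All bounds are stated in [11] except $\Sigma^1_2$-hardness, which closes a gap left there.*

## 2 Preliminaries

A trace is an infinite sequence $\sigma(0)\sigma(1)\cdots$ of sets of propositions. A transition system $\mathcal T=(V,E,I,\ell)$ is a finite directed graph $(V,E)$ without dead ends, with a nonempty set $I$ of initial vertices and a finite set $\ell(v)$ of propositions for each vertex $v$. Its runs are the infinite paths starting in $I$. Their label sequences form the set $\mathrm{Tr}(\mathcal T)$.

### 2.1 Asynchronous HyperLTL

An AHLTL sentence has the form
$$Q_1x_1\cdots Q_kx_k\ \mathsf Q\,\psi,\qquad Q_j\in\{\exists,\forall\},\quad \mathsf Q\in\{\mathsf E,\mathsf A\}.$$
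Here $\psi$ is built with $\neg,\vee,\mathbf X,\mathbf U$ from atoms $p_x$, where $p$ is a proposition and $x$ is one of the $x_j$. The other connectives, $\mathbf F$, and $\mathbf G$ are abbreviations. The sentence belongs to E-AHLTL or to A-AHLTL according to $\mathsf Q$.

A trajectory $t$ for $\psi$ assigns to each time $i\in\mathbb N=\{0,1,\dots\}$ a nonempty set $t(i)$ of variables occurring in $\psi$. The *pointer* of $x$ at time $i$ is
$$c_x(i)=|\{j<i : x\in t(j)\}|.$$
Given an assignment $\Pi$ of traces to variables, $p_x$ holds at time $i$ if $p\in\Pi(x)(c_x(i))$. The connectives and temporal operators have their LTL meaning with respect to this time. We say that $t$ satisfies $\psi$ if $\psi$ holds at time $0$.

The quantifiers $\mathsf E$ and $\mathsf A$ mean "for some trajectory" and "for every trajectory". Trace quantifiers range over a nonempty set $\mathcal L$ of traces, and $\mathcal T\models\varphi$ means that $\varphi$ holds for $\mathcal L=\mathrm{Tr}(\mathcal T)$. This is the semantics of [11], whose pointer assignment at time $i$ is $x\mapsto c_x(i)$.

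Model-checking asks whether $\mathcal T\models\varphi$ for given $\mathcal T$ and $\varphi$. Satisfiability asks whether $\varphi$ holds in some $\mathcal L$, and finite-state satisfiability whether it holds in some $\mathcal T$.

**Remark 1** (cf. [3]). Call a trace *alternating* if the proposition $\dagger$ holds at exactly one of any two consecutive positions. For a finite set $W$ of variables and $M\subseteq W$, let
$$\mathit{mv}_x=(\dagger_x\leftrightarrow\neg\mathbf X\dagger_x),\qquad \mathit{step}(M)=\bigwedge_{x\in M}\mathit{mv}_x\wedge\bigwedge_{x\in W\setminus M}\neg \mathit{mv}_x .$$
If $\mathit{mv}_x$ holds at time $i$, then $x\in t(i)$. The converse holds if $\Pi(x)$ is alternating. So, on alternating traces, $\mathit{step}(M)$ holds at time $i$ if and only if $t(i)\cap W=M$.

### 2.2 Arithmetic and Complexity Classes

Second-order arithmetic is the logic of $(\mathbb N,+,\cdot,<,\in)$ with quantifiers over numbers and sets of numbers. Through a pairing function, it can also quantify over functions and relations. Its truth problem asks whether a given sentence holds.

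A $\Sigma^1_1$ formula consists of existential second-order quantifiers followed by a formula with number quantifiers only. A $\Sigma^1_2$ formula has an existential and then a universal second-order block instead. The classes $\Sigma^1_1$ and $\Sigma^1_2$ consist of the sets of numbers these formulas define [13].

## 3 Model-Checking

We now prove the main theorem of [11].

**Theorem 1.** *AHLTL model-checking and truth in second-order arithmetic reduce to each other in polynomial time. The lower bound holds for each of A-AHLTL and E-AHLTL, over one fixed transition system with four vertices.*

*Proof.* **Upper bound.** Let $\mathcal T$ and $Q_1x_1\cdots Q_kx_k\,\mathsf Q\,\psi$ be given, with $V=\{0,\dots,n-1\}$. The relations $E$, $I$, and $P_p=\{v : p\in\ell(v)\}$ are defined by finite disjunctions.

Replace each quantifier over a trace $x$ by the same quantifier over functions $r_x\colon\mathbb N\to\mathbb N$, restricted to runs:
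$$I(r_x(0))\wedge\forall i\ E(r_x(i),r_x(i+1)).$$
Replace $\mathsf Q$ by the corresponding quantifiers over functions $c_x$, one for each variable of $\psi$, restricted by
$$\bigwedge_x c_x(0)=0\ \wedge\ \forall i\,\Big(\bigwedge_x c_x(i)\le c_x(i+1)\le c_x(i)+1\ \wedge\ \bigvee_x c_x(i)<c_x(i+1)\Big).$$
These are exactly the tuples of pointer functions of trajectories. Finally, replace $\psi$ by $\psi^*(0)$, where $^*$ commutes with $\neg$ and $\vee$, and
$$\begin{aligned}
p_x^*(i)&=P_p(r_x(c_x(i))),\\
(\mathbf X\chi)^*(i)&=\chi^*(i+1),\\
(\chi\,\mathbf U\,\xi)^*(i)&=\exists j\ge i\,\big(\xi^*(j)\wedge\forall h\,(i\le h<j\to\chi^*(h))\big).
\end{aligned}$$
The result restates the semantics clause by clause and is computed in polynomial time.

**Lower bound.** Let $\varphi$ be a sentence of second-order arithmetic.

*Step 1: Two kinds of atoms suffice.* We rewrite $\varphi$ so that every atom is $x\in Z$, or $x+y\in Z$ with distinct variables $x,y$.

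After naming subterms by fresh variables, all atoms have the form $x\in Z$, $x=y$, $x<y$, $x+y=z$, or $x\cdot y=z$. With $q(x)=x(x+1)$, we have
$$\begin{aligned}
x\mid y&\iff\forall Z\,\big((0\in Z\wedge\forall u\,(u\in Z\to u+x\in Z))\to y\in Z\big),\\
y=q(x)&\iff\forall u\,\big(y\mid u\leftrightarrow(x\mid u\ \wedge\ (x+1)\mid u)\big),\\
x\cdot y=z&\iff q(x+y)=q(x)+q(y)+z+z .
\end{aligned}$$
The first line holds because the multiples of $x$ form the least set that contains $0$ and is closed under adding $x$. The second holds, also for $x=0$, because $x$ and $x+1$ are coprime and a number is determined by its multiples. The third follows by expanding $q(x+y)$.

As $0$ and $1$ are definable from $<$, this removes multiplication. We name subterms again and apply, in this order,
$$\begin{aligned}
x<y&\iff\neg\exists d\ (y+d=x),\\
x+y=z&\iff\exists x'\,\big(x'=x\wedge\forall Z\,(x'+y\in Z\leftrightarrow z\in Z)\big),\\
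x=y&\iff\forall Z\,(x\in Z\leftrightarrow y\in Z).
\end{aligned}$$
In total, each atom of the five forms above is replaced by a formula of bounded size.

*Step 2: One kind of variable suffices.* Let all variables range over sets, with a nonempty set standing for its minimum. That is, read

- $x\in z$ as "$x$ is nonempty and $z$ contains $\min x$", and
- $x+y\in z$ as "$x$ and $y$ are nonempty and $z$ contains $\min x+\min y$".

The atom $x\in x$ now says that $x$ is nonempty. Relativize each former number quantifier over $x$ to this atom. This preserves truth, as every number is the minimum of a set. In prenex form, we obtain a sentence
$$Q_1x_1\cdots Q_kx_k\ \theta(\alpha_1,\dots,\alpha_m)\tag{1}$$
that is true if and only if $\varphi$ is. Here $\theta$ is a Boolean combination of the atoms $\alpha_j$, and each atom $x+y\in z$ has three distinct variables.

*Step 3: Evaluating one atom.* The vertices of $\mathcal T_0$ are the four subsets of $\{\#,\dagger\}$. Each is initial and labeled by itself. There is an edge from one vertex to another if exactly one of them contains $\dagger$. A trace $\sigma$ *encodes* the set $\{n : \#\in\sigma(n)\}$. Then $\mathrm{Tr}(\mathcal T_0)$ is *full*: all its traces are alternating, and every subset of $\mathbb N$ is encoded by one of them.

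We use the trace variables $W=\{x_1,\dots,x_k,b_1,\dots,b_m\}$, where the $b_j$ are fresh. Each atom $\alpha_j$ gets a guard $\gamma_j$ and a test $\lambda_j$:

| $\alpha_j$ | guard $\gamma_j$ | test $\lambda_j$ |
|---|---|---|
| $x\in z$ | $\mathbf G\,\mathit{step}(\{x,z\})$ | $(\neg\#_x)\ \mathbf U\ (\#_x\wedge\#_z)$ |
| $x+y\in z$ | $\mathbf G\big((\neg\#_x\to\mathit{step}(\{x,z\}))\wedge(\#_x\to\mathit{step}(\{y,z\}))\big)$ | $(\neg(\#_x\wedge\#_y))\ \mathbf U\ (\#_x\wedge\#_y\wedge\#_z)$ |

Assign alternating traces to $W$, and identify each variable with the set its trace encodes. We claim:

$(\ast)$ *Exactly one trajectory over $W$ satisfies $\gamma_j$. It satisfies $\lambda_j$ if and only if $\alpha_j$ is true.*

By Remark 1, the guard prescribes $t(i)$ from the letters under the pointers at time $i$. These depend only on $t(0),\dots,t(i-1)$, so existence and uniqueness follow by induction on $i$.

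For $x\in z$, the pointers of $x$ and $z$ equal $i$ at time $i$. So the test says that $x$ has a least element and that $z$ contains it.

For $x+y\in z$, both the atom and the test are false if $x$ or $y$ is empty. Otherwise, let $a=\min x$. The pointers of $(x,y,z)$ at time $i$ are
$$(i,\,0,\,i)\ \text{ for } i\le a,\qquad (a,\,i-a,\,i)\ \text{ for } i\ge a.$$
Hence $\#_x\wedge\#_y$ first holds at time $a+\min y$, and the test says that $z$ contains this number. This proves $(\ast)$.

*Step 4: Combining the atoms.* Define
$$\psi=\theta(\#_{b_1},\dots,\#_{b_m})\wedge\bigwedge_{j=1}^m\big(\gamma_j\to(\#_{b_j}\leftrightarrow\lambda_j)\big),$$
$$\Phi=Q_1x_1\cdots Q_kx_k\,\exists b_1\cdots\exists b_m\ \mathsf A\,\psi .$$
The variables of $\psi$ are exactly those in $W$. Each $\#_{b_j}$ is read at time $0$ only, so its value does not depend on the trajectory. By $(\ast)$, the $j$-th implication therefore holds on all trajectories if and only if this value is the truth value of $\alpha_j$.

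Such traces $b_j$ can always be chosen. Thus $\exists b_1\cdots\exists b_m\,\mathsf A\,\psi$ holds if and only if $\theta(\alpha_1,\dots,\alpha_m)$ is true. Since every set is encoded by a trace, the remaining quantifiers of $\Phi$ match those of (1). Hence $\mathcal T_0\models\Phi$ if and only if $\varphi$ is true. All four steps take polynomial time.

For E-AHLTL, apply the construction to $\neg\varphi$, negate the result, and move the negation inside past all quantifiers. This gives an E-AHLTL sentence $\Phi'$ with $\mathcal T_0\models\Phi'$ if and only if $\varphi$ is true. ∎

**Remark 2.** The traces $b_j$ are there because $\mathsf A$ commutes with neither negation nor disjunction. In the June 2026 version of [11], atoms become guarded implications, and the connectives are applied to them directly under $\mathsf A$. A negated atom then demands that every trajectory satisfy its guard. Read literally, that translation sends the true sentence $\exists n\exists X\,\neg(n\in X)$ to a false one. Step 4 avoids this problem.

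## 4 Satisfiability

The translation into arithmetic also bounds the complexity of satisfiability. For the lower bounds, alternation is no longer supplied by $\mathcal T_0$. Under $\mathsf A$ we enforce it with the conjunct
$$\mathit{clock}=\mathbf G\bigvee_x\mathit{mv}_x,$$
where $x$ ranges over all variables of the sentence. If all assigned traces are alternating, every trajectory satisfies $\mathit{clock}$, because steps are nonempty. If $\Pi(x)$ is not alternating, the trajectory $\{x\}^\omega$ violates it.

**Theorem 2.** *Satisfiability is $\Sigma^1_1$-complete for E-AHLTL and $\Sigma^1_2$-complete for A-AHLTL.*

*Proof.* **Upper bounds.** The formula $\mathsf Q\,\psi$ defines a relation on traces that does not depend on $\mathcal L$, and an AHLTL sentence is a first-order sentence about this relation. By the Löwenheim–Skolem theorem, a satisfiable sentence therefore has a model $\{\sigma_0,\sigma_1,\dots\}$, listed possibly with repetitions.

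Quantify existentially over the relations $S_p=\{(n,i) : p\in\sigma_n(i)\}$ for the propositions $p$ of $\psi$. Then translate as in Theorem 1, with a number $n_x$ in place of the run $r_x$ and with $p_x^*(i)=S_p(n_x,c_x(i))$. The quantifiers over the $c_x$ can be moved effectively in front of the number quantifiers by the standard prefix rules [13]. The result is a $\Sigma^1_1$ sentence for $\mathsf E$ and a $\Sigma^1_2$ sentence for $\mathsf A$. Truth of such sentences lies in $\Sigma^1_1$ and $\Sigma^1_2$, respectively.

**Lower bound for E-AHLTL.** As in [11], we use that HyperLTL satisfiability is $\Sigma^1_1$-hard [6], together with the embedding of [3]. Given a HyperLTL sentence without $\dagger$, replace its quantifier-free part $\psi$ by $\mathsf E\,(\psi\wedge\mathbf G\bigwedge_x\mathit{mv}_x)$. The new conjunct forces lockstep, so every model of the new sentence is a model of the old one. Conversely, a model of the old sentence becomes one of the new sentence when $\dagger$ is made to alternate on all traces.

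**Lower bound for A-AHLTL.** A two-tape Büchi automaton is a finite automaton whose transitions are labeled by pairs of finite words. It accepts a pair of infinite words if that pair labels a path from the initial state that visits accepting states infinitely often. Finkel [5, Section 4] proved that universality of these automata is $\Pi^1_2$-complete. In other words, it is $\Sigma^1_2$-complete to decide whether some pair is rejected.

By subdividing transitions, assume that each reads at most one letter per tape. Let $W$ consist of $x$ and $y$ for the two tapes, and of a variable $z_\delta$ for each transition $\delta$. Map the valuations of finitely many propositions other than $\dagger$ onto each tape alphabet. Then the traces of $x$ and $y$ spell a pair of words, and every pair is spelled by alternating traces.

Let $M_\delta$ consist of $z_\delta$ and the variables of the tapes on which $\delta$ reads a letter. Let $\tau_\delta$ state that $\mathit{step}(M_\delta)$ holds and that the current letters on those tapes are the ones $\delta$ reads. The $\tau_\delta$ are mutually exclusive. Writing $\tau_q$ for the disjunction of the $\tau_\delta$ with source state $q$, put
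$$\mathit{acc}=\tau_{q_0}\wedge\mathbf G\bigwedge_\delta\big(\tau_\delta\to\mathbf X\,\tau_{\mathrm{target}(\delta)}\big)\wedge\mathbf{GF}\bigvee_{q\text{ accepting}}\tau_q\ \wedge\ \mathbf{GF}\,\mathit{mv}_x\wedge\mathbf{GF}\,\mathit{mv}_y,$$
where $q_0$ is the initial state.

On alternating traces, the trajectories satisfying $\mathit{acc}$ are exactly the sequences $M_{\delta_0}M_{\delta_1}\cdots$ for which $\delta_0\delta_1\cdots$ is an accepting path for the spelled pair. So the existential closure of $\mathsf A\,(\mathit{clock}\wedge\neg\mathit{acc})$ is satisfiable if and only if some pair is rejected. ∎

## 5 Finite-state Satisfiability

As in [10, 11], we add a conjunct that makes every finite-state model suitable for the model-checking reduction. It obtains all sets as limits of finite prefixes, a familiar device (see, e.g., [9]).

**Theorem 3.** *Finite-state satisfiability is equivalent to truth in second-order arithmetic, for AHLTL and for each of A-AHLTL and E-AHLTL.*

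*Proof.* For the upper bound, use the translation of Theorem 1, but quantify existentially over $n$ and over relations $E,I,P_p$ that form a transition system on $\{0,\dots,n-1\}$.

For the lower bound, let $\Phi=\vec Q\,\mathsf A\,\psi$ and $\Phi'=\vec Q'\,\mathsf E\,\psi'$ be the sentences built from $\varphi$ in Theorem 1. Their correctness proof works over every full set of traces. It also works if trajectories range over additional variables: each guard still determines the sets $t(i)\cap W$, and only these matter.

Take fresh variables $u,v,w$, and let
$$\begin{aligned}
\mathit{sync}&=\mathbf G(\mathit{mv}_u\wedge\mathit{mv}_v\wedge\mathit{mv}_w),\\
\mathit{ext}&=\neg\#_v\wedge\#_w\wedge\mathbf G\big((\#_u\leftrightarrow\mathbf X\#_v)\wedge(\#_u\leftrightarrow\mathbf X\#_w)\big).
\end{aligned}$$
In lockstep, $\mathit{ext}$ says that the $\#$-bit sequences of $v$ and $w$ arise from that of $u$ by prepending $0$ and $1$. Consider the sentences
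$$\forall u\exists v\exists w\,\vec Q\ \mathsf A\,\big(\mathit{clock}\wedge(\mathit{sync}\to\mathit{ext})\wedge\psi\big)\quad\text{and}\quad\forall u\exists v\exists w\,\vec Q'\ \mathsf E\,(\mathit{sync}\wedge\mathit{ext}\wedge\psi').$$
If $\varphi$ is true, then $\mathcal T_0$ satisfies both. For the second, add $u,v,w$ to every step of a trajectory satisfying $\psi'$.

Conversely, let $\mathcal T$ satisfy one of them. All its traces are alternating, by $\mathit{clock}$ or by $\mathit{sync}$. Their $\#$-bit sequences form a nonempty set closed under prepending either bit, so every finite bit string is a prefix of one of them. As $\mathcal T$ is finite, König's lemma gives a run for every infinite bit sequence. Thus $\mathrm{Tr}(\mathcal T)$ is full, and dropping the added conjuncts shows that $\varphi$ is true. ∎

## 6 Conclusion

To make AHLTL model-checking as hard as second-order arithmetic, a trajectory only has to test whether a number, or a sum of two numbers, belongs to a set. Trace quantifiers then supply both multiplication and the Boolean structure. The same view of trajectories gives short proofs for the two satisfiability problems, including the exact complexity of A-AHLTL satisfiability.
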